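# Semi-Supervised Active Clustering with Persistent Weak Oracles: The Exact Abstention Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random-weak oracle answers a same-cluster query with probability at least $q$ and otherwise says "not-sure". We ask how small $q$ can be when a not-sure answer is final, so that repeating a query does not help. For Euclidean clusterings with the $\gamma$-margin property and $k$ clusters of at least $s$ points each, we determine the worst-case threshold for exact recovery, including its leading constant, for every $\gamma>1$. As $k$ and $s$ grow, the threshold is $\ln\frac1{1-q}\sim(\ln k)/N$. Here $N=2s$ up to the margin $\sqrt{2+\sqrt5}\approx2.058$, and $N$ is an explicit multiple of $s^2$ beyond it. That multiple stops growing at a second critical margin, about $2.567$. The threshold depends on neither the dimension nor the total number of points, and a polynomial-time algorithm attains it. On balanced clusters the algorithm asks $O(k^2\log k/q)$ queries. The main geometric ingredient is a tight bound on the number of pairs on which two $\gamma$-margin clusterings must disagree.

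## 1 Introduction

A data set often admits several reasonable clusterings, and a domain expert is needed to choose among them. In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [2], the expert tells the learner whether two points lie in the same cluster. If the expert's clustering has a margin, a few such queries recover it exactly.

Kim and Ghosh [10] allowed the expert to reply "not-sure". Their random-weak oracle, which they compare to an erasure channel, abstains with probability at most $1-q$. Their analysis treats queries as fresh trials. In that setting every $q>0$ suffices, and abstention only raises the number of queries.

However, an expert who cannot judge a pair is unlikely to do better when shown the same pair again. Abstention then destroys information, and below some value of $q$ no number of queries is enough. In the language of the erasure channel, the margin clusterings of a data set form a code whose coordinates are the pairs of points. We find how many random erasures this code is guaranteed to correct.

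### 1.1 Our Contributions

We answer the following question: *if not-sure answers are final, how rarely may a random-weak oracle answer?*

Let every cluster have at least $s$ points. We prove matching upper and lower bounds that place the threshold at $\ln\frac1{1-q}\sim(\ln k)/N$, where $N$ is given below and $\beta(\gamma)$ is defined in (1).

| Margin | $N$ | Ambiguity that sets the threshold |
|---|---|---|
| $1<\gamma\le\gamma_1\approx2.058$ | $2s$ | One point can join either of two clusters. |
| $\gamma_1<\gamma\le\gamma_2\approx2.567$ | $2\beta(\gamma)s^2$ | About $\beta(\gamma)s$ points can switch clusters together. |
| $\gamma>\gamma_2$ | $s^2$ | Two groups can be merged or kept apart. |

The change at $\gamma_1$ is large. For $n$ points in balanced clusters with $s\ge\ln k$, the oracle must be able to answer $\Theta(nk\log k)$ pairs when $\gamma\le\gamma_1$. It needs to answer only $\Theta(k^2\log k)$ pairs when $\gamma>\gamma_1$. In the second case, if $s\gg k\log k$, every point is classified correctly although almost no point appears in an answered pair.

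For each fixed $\gamma$, our algorithm runs in polynomial time all the way down to the threshold. It needs no upper bound on cluster sizes, and the abstention probability may vary from pair to pair.

**Remark 1.** Geometric lemmas are proved in Appendix A, and the theorems in Appendix B.

### 1.2 Related Work

Ashtiani et al. [2] recover a $\gamma$-margin clustering with $O(k^2\log k+k\log n)$ queries to a perfect oracle, and they name abstention as a direction for future work. Bressan et al. [3, 4] extend exact recovery to more general margins, also with a perfect oracle.

Persistent faults have mostly been studied without geometry. Mazumdar and Saha [12] consider persistent wrong answers. Abbe et al. [1] and Chen et al. [5] study exact recovery from measurements on a random set of pairs, where the total number of measurements must be at least of order $n\log n$. Ver Steeg et al. [13] analyze random pairwise constraints in a random graph model. Our data are worst-case, and only the abstentions are random.

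Daniely et al. [6] study a different margin, which compares the average distances from one point to different clusters. They show that distinct clusterings are then far apart for every margin above 1. This fails for the $\gamma$-margin property, which is the reason for the transition at $\gamma_1$. We borrow their idea of counting clusterings through the small samples that determine them, and a version of their merge-or-split example. Approximating a centroid by the mean of a few points goes back to Inaba et al. [9], and was used under center proximity by Deshpande et al. [7].

The closest work is that of Kim and Ghosh [10, 11], who introduced weak oracles for SSAC and gave sufficient conditions for recovery. Section 3.3 compares the results.

## 2 Problem Setting

### 2.1 Background

Let $\mathcal X\subset\mathbb R^m$ be a set of $n$ points. For a nonempty $A\subseteq\mathcal X$, write $\mu(A)$ for its mean and $r(A)=\max_{x\in A}\|x-\mu(A)\|$ for its radius. A clustering $\mathcal C=\{C_1,\dots,C_k\}$ is *center-based* if each point is closer to the mean of its own cluster than to the mean of any other.

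**Definition 1 ($\gamma$-margin property [2]).** A center-based clustering has the $\gamma$-margin property if $\|y-\mu(C_i)\|>\gamma\,r(C_i)$ for all $i$ and all $y\in\mathcal X\setminus C_i$.

We call $(\mathcal X,\mathcal C)$ a *$(\gamma,k,s)$-instance* if $\mathcal C$ has the $\gamma$-margin property and consists of $k\ge2$ clusters of at least $s\ge2$ points each.

**Definition 2 (Candidate).** A set $A\subseteq\mathcal X$ is a candidate if $|A|\ge s$ and $\|y-\mu(A)\|>\gamma\,r(A)$ for all $y\in\mathcal X\setminus A$.

Every true cluster is a candidate. Our upper bounds use nothing else about $\mathcal C$.

### 2.2 Problem Formulation

**Definition 3 (Persistent Random-Weak Oracle).** Before any query is asked, each unordered pair of points is independently declared *silent* with probability at most $1-q$. On a silent pair the oracle always returns $Q(x,y)=0$. On any other pair it returns $1$ if the points share a cluster and $-1$ otherwise. The oracle is *uniform* if every pair is silent with probability exactly $1-q$.

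The learner knows $\mathcal X,\gamma,k,s,q$ and must output $\mathcal C$. We put $\lambda=\ln\frac1{1-q}$, so that $\lambda\sim q$ for small $q$.

Let
$$\gamma_1=\sqrt{2+\sqrt5},\qquad\gamma_2=\sqrt{(25+\sqrt{769})/8}.$$
For $\gamma\ge\gamma_1$, let $\beta=\beta(\gamma)$ be the nonnegative root of
$$(2+\beta)^2+\frac{(1+\beta)^2}{\gamma^2}=\gamma^2.\tag{1}$$
The function $\beta$ is increasing, with $\beta(\gamma_1)=0$ and $\beta(\gamma_2)=1/2$. Put $\tau=\min\{2\beta,1\}$ and
$$N=\begin{cases}2s&\text{if }1<\gamma\le\gamma_1,\\ \tau s^2&\text{if }\gamma>\gamma_1.\end{cases}$$

Throughout, $\gamma>1$ and $\epsilon\in(0,1)$ are fixed. Constants, including those in $O(\cdot)$, depend only on $\gamma$ and $\epsilon$.

## 3 SSAC with Persistent Random-Weak Oracles

### 3.1 Algorithm

Near the threshold the learner may never see three points known to share a cluster, so it cannot estimate centers from labeled samples. Our algorithm instead lists all candidates from the geometry and uses the answers to eliminate them. Set
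$$T=\left\lceil\frac8{(\gamma-1)^2}\right\rceil,\qquad \Lambda=\begin{cases}\dfrac{8(T+1)}{\gamma-1}\ln k&\text{if }\gamma\le\gamma_1,\\[2mm] \dfrac{1+\epsilon}{\tau}\ln k&\text{if }\gamma>\gamma_1.\end{cases}$$
If any step below cannot be carried out, the algorithm returns *fail*.

> **Algorithm 1: SSAC for Persistent Weak Oracles**
>
> *Phase 1.*
> 1. For every tuple in $\mathcal X^T$, sort $\mathcal X$ by distance to the mean of the tuple. List the prefixes that are candidates.
> 2. Query each pair independently with probability $\pi=(1-e^{-\Lambda/s^2})/q$.
> 3. Discard a candidate if it contains both points of a pair answered $-1$, or exactly one point of a pair answered $1$. Call the remaining candidates *survivors*.
>
> *Phase 2.* Run Algorithm 2 if $\gamma\le\sqrt5$, and Algorithm 3 otherwise.

> **Algorithm 2: Cores and Hulls**
> 1. Let the *cores* $K_1,\dots,K_k$ be the inclusion-minimal survivors.
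> 2. Let the *hull* $H_i$ be the largest survivor that contains $K_i$ and meets no other core.
> 3. If $\gamma\le\gamma_1$, repeat the following while some point $x$ lies in two or more hulls. Fail if this takes more than $k^2/q$ queries in total.
>    - For each $i$ with $x\in H_i$, *test* $i$: query $x$ against the points of $K_i$ until an answer is nonzero or $K_i$ is exhausted.
>    - The *owner* of $x$ is the index whose test returned $1$. If there is none, it is the unique tested index that received only zeros.
>    - For every other tested index $j$, replace $H_j$ by the largest survivor contained in $H_j\setminus\{x\}$.
> 4. Output $H_1,\dots,H_k$.

> **Algorithm 3: Local Exact Cover**
> 1. Join two points if some survivor contains both. Call the connected components *blocks*.
> 2. By exhaustive search, partition each block into at most $L=\lceil2/(1-5/\gamma^2)^2\rceil$ survivors. Output all the parts.

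### 3.2 Recovery Guarantee

**Theorem 1.** *There is a constant $s_0$ such that the following holds for every $(\gamma,k,s)$-instance with $s\ge s_0$ and every persistent $q$ random-weak oracle. If*
$$\lambda\ge(1+\epsilon)\frac{\ln k}{N},$$
*then Algorithm 1 outputs $\mathcal C$ with probability $1-O(k^{-\epsilon/2})$. It runs in time polynomial in $n$ and $m$, and it asks $O\big((n/s)^2\ln k/q\big)$ queries in expectation.*

The proof has two steps. First, the candidates that few pairs contradict are covered by a small number of chains under inclusion, and each chain is represented by a bounded number of sets of pairs. This gives union bounds that do not involve $n$. Second, false candidates may survive, but Phase 2 errs only if certain combinations of them are left uncontradicted. Each such combination requires about $N$ specified pairs to go unanswered, and there are effectively $O(k)$ combinations.

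**Remark 2.** For $\gamma>\gamma_1$, all queries are asked in one non-adaptive round, and one may take $s_0=2$. The decoding method changes at $\sqrt5$, but the threshold has no transition there.

### 3.3 Comparison to Earlier Results

For fixed $\gamma$ and failure probability $\delta$, Theorem 1 of [10] uses on the order of $q^{-(k-1)}\log(km/\delta)$ samples per cluster. This exceeds $s$ once $q<s^{-1/(k-1)}$, and under persistence repeated queries give no new information.

Theorem 1 works down to $\lambda$ of order $(\ln k)/s$ or $(\ln k)/s^2$. When $n=O(ks)$, it asks $O(k^2\ln k/q)$ queries. The price is a running time whose exponent depends on $\gamma$, whereas the algorithms of [2, 10] take time nearly linear in $n$.

## 4 Limits of Recovery

### 4.1 A Matching Lower Bound

**Theorem 2.** *There is a constant $s_0$ such that the following holds for all $s\ge s_0$. If the oracle is uniform and*
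$$\lambda\le(1-\epsilon)\frac{\ln k}{N},$$
*then for every algorithm there is a $(\gamma,k,s)$-instance in $\mathbb R^3$, with cluster sizes between $s$ and $2s$, on which it succeeds with probability $O(k^{-\epsilon})$. This holds even if the algorithm queries every pair.*

For $\gamma\le\gamma_2$, the hard instance consists of copies of two parallel rings with a small group of points midway between them. The group can join either ring. Widening a ring moves its points away from the mean of the opposite cluster, but the ring must keep its own margin from the middle group. Balancing these two effects gives equation (1).

**Remark 3.** Theorems 1 and 2 also apply to passive learning. If each pair comes with a must-link or cannot-link label independently with probability $q$, the learner can simulate the oracle, and the threshold is the same.

### 4.2 Minimum Distance between Margin Clusterings

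Two partitions *disagree* on a pair if exactly one of them puts its two points together. The next theorem shows that no configuration, in any dimension, is more ambiguous than those of Theorem 2.

**Theorem 3.** *Let $\gamma>\gamma_1$. Two distinct partitions of the same subset of $\mathcal X$ into candidates, possibly with different numbers of parts, disagree on at least $\tau s^2$ pairs.*

The constructions in Appendix B.4 show that this bound is tight up to an additive $2s$.

## 5 Conclusion and Future Work

We determined how often a persistent random-weak oracle must answer for exact recovery to be possible, for every margin, and we attained this limit in polynomial time. Three questions remain. Can the threshold be attained in nearly linear time? Can the factor $(n/s)^2$ in the query bound be replaced by a function of $k$ when the clusters are unbalanced? What is the threshold when the oracle also gives persistent wrong answers?

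## Appendix A. Geometry of Candidates

Two sets *cross* if they meet and neither contains the other. The *width* of a family of sets is the largest size of an antichain under inclusion. By Dilworth's theorem [8], a finite family of width $\omega$ is a union of $\omega$ chains.

We use two elementary facts. For $z\in\mathbb R^m$ and $\emptyset\ne P\subseteq A$,
$$\frac1{|A|}\sum_{y\in A}\|y-z\|^2=\|\mu(A)-z\|^2+\frac1{|A|}\sum_{y\in A}\|y-\mu(A)\|^2\le\|\mu(A)-z\|^2+r(A)^2,\tag{2}$$
$$\|\mu(P)-\mu(A)\|\le r(A)\min\{1,\ |A\setminus P|/|P|\}.\tag{3}$$
The second holds because the vectors $y-\mu(A)$, for $y\in A$, sum to zero and have norm at most $r(A)$.

**Lemma 4 (Balls; see [2, 9]).** *Let $A$ be a candidate. If $\|z-\mu(A)\|\le\frac{\gamma-1}2r(A)$, then every point of $A$ is strictly closer to $z$ than every point of $\mathcal X\setminus A$. The mean of $T$ independent uniform points of $A$ satisfies this hypothesis with probability at least $1/2$.*

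*Proof.* Points of $A$ are within $\frac{\gamma+1}2r(A)$ of $z$, and all other points are farther. The sample mean has expected squared error at most $r(A)^2/T$, so Markov's inequality gives the second claim. ∎

In particular, Algorithm 1 lists every candidate, and there are at most $n^{T+1}$ of them.

**Lemma 5 (Crossing).** *If candidates $A$ and $B$ cross, then:*

*(a) $|A\triangle B|>(\gamma-1)|A\cap B|$ and $|A\setminus B|>(\gamma-2)|A\cap B|$;*

*(b) their radii differ by a factor less than $2/(\gamma-1)$;*

*(c) $|A\cap B|\ge(1-5/\gamma^2)s$.*

*Proof.* Name the sets so that $r(A)\ge r(B)$. Put $\alpha_A=\min\{1,|A\setminus B|/|A\cap B|\}$, and define $\alpha_B$ symmetrically. By (3),
$$\|\mu(A)-\mu(B)\|\le\alpha_Ar(A)+\alpha_Br(B).$$
A point of $B\setminus A$ therefore shows that
$$\gamma r(A)<\alpha_Ar(A)+(1+\alpha_B)r(B).$$
This gives (b). It also gives $\alpha_A+\alpha_B>\gamma-1$, which implies (a) for both orders of the two sets.

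By (2), the average of $\|y-\mu(A)\|^2$ over $y\in B$ is at most $5r(A)^2$. Each $y\in B\setminus A$ contributes more than $\gamma^2r(A)^2$. Hence $|B\setminus A|\le5|B|/\gamma^2$, which gives (c). ∎

**Lemma 6 (Exchange).** *Let $\gamma>\gamma_1$, and let $A'\subset A$ and $B'\subset B$ be four candidates with $A\cap B\ne\emptyset$ and $A'\cap B=A\cap B'=\emptyset$. Then*
$$|A'|\,|A\setminus A'|+|B'|\,|B\setminus B'|>2\beta s^2.$$

*Proof.* Put $a=|A|/|A'|$ and $b=|B|/|B'|$, and take $x\in A\cap B$. By (3), $\|x-\mu(B')\|\le b\,r(B)$. Since $x\notin B'$, this gives $r(B')<b\,r(B)/\gamma$. It also gives $\|\mu(A)-\mu(B')\|\le r(A)+b\,r(B)$.

Every point of $B'$ lies outside $A$. Averaging over $B'$ with (2), we obtain
$$\gamma^2r(A)^2<\big(r(A)+b\,r(B)\big)^2+\frac{b^2r(B)^2}{\gamma^2}.$$
Comparing with (1) shows that $b\,r(B)/r(A)>1+\beta$. By symmetry, $a\,r(A)/r(B)>1+\beta$. Thus $a+b\ge2\sqrt{ab}>2+2\beta$. The left side of the claim equals $|A'|^2(a-1)+|B'|^2(b-1)$, which is at least $s^2(a+b-2)$. ∎

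**Lemma 7 (Bounded width).** *Let $\gamma>2$ and $0<h\le1$, with $(1+h)^2+h^2<\gamma^2$. There is a number $\omega=\omega(\gamma,h)$ such that, for every $z\in\mathbb R^m$, the candidates $A$ with $\|z-\mu(A)\|\le h\,r(A)$ form a family of width at most $\omega$.*

*Proof.* Let $A,B$ be incomparable members. A point of $B\setminus A$ gives $(\gamma-h)r(A)<(1+h)r(B)$, so $r(A)<2r(B)$. Moreover, $B$ misses at least a fraction $\phi=(\gamma-2)/(\gamma-1)$ of $A$. This is trivial if they are disjoint, and follows from Lemma 5(a) otherwise.

Suppose that arbitrarily large antichains exist, over all data sets and dimensions. Fix $\delta>0$ and $\ell$. By the pigeonhole principle, rescaling and Ramsey's theorem, there is an antichain $A_0,\dots,A_\ell$ whose radii lie in $[1-\delta,1]$ and whose means $\mu_j$ have all pairwise squared distances within $\delta$ of some number $2v^2$, with $v\ge0$.

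Some $y\in A_0$ lies outside $A_j$ for all $j$ in a set $J\subseteq\{1,\dots,\ell\}$ with $|J|\ge\phi\ell$. Let $c$ be the average of $\mu_j$ over $J$, and let $\sigma^2$ be the average of $\|\mu_j-c\|^2$ over $J$. As $\delta\to0$ and $\ell\to\infty$,
$$\sigma^2=\frac1{2|J|^2}\sum_{i,j\in J}\|\mu_i-\mu_j\|^2=v^2+o(1),$$
$$\|\mu_0-c\|^2=\frac1{|J|}\sum_{j\in J}\|\mu_0-\mu_j\|^2-\sigma^2=v^2+o(1).$$
Every $\mu_j$ is within $h$ of $z$, so $\sigma\le h$. Therefore
$$\gamma^2(1-\delta)^2<\frac1{|J|}\sum_{j\in J}\|y-\mu_j\|^2=\|y-c\|^2+\sigma^2\le(1+h)^2+h^2+o(1),$$
a contradiction. ∎

We apply Lemma 7 with $h=0.85$ when $\gamma>\gamma_1$, since $4.145<2+\sqrt5$, and with $h=1$ when $\gamma>\sqrt5$.

**Lemma 8 (Four-cycles).** *Suppose that, for each side of a quadrilateral $x_1x_2x_3x_4$ in $\mathcal X$, some candidate contains the two ends of that side and neither of the other two vertices. Then $\gamma^2<6$.*

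*Proof.* Let $A$ be a candidate with $x,x'\in A$ and $y\notin A$. Let $z$ be the midpoint of $x$ and $x'$, and put $h=\|x-x'\|/2$ and $u=\|z-\mu(A)\|$. The parallelogram law gives $r(A)^2\ge u^2+h^2$. By the Cauchy–Schwarz inequality,
$$\|y-z\|>\gamma\sqrt{u^2+h^2}-u\ge h\sqrt{\gamma^2-1}.$$
Hence
$$\|y-x\|^2+\|y-x'\|^2=2\|y-z\|^2+2h^2>\tfrac{\gamma^2}2\|x-x'\|^2.$$
Let $S$ and $S'$ be the sums of the squared sides and of the squared diagonals. Summing over the four sides and both choices of $y$ gives $2S+4S'>\gamma^2S$. Finally, $S-S'=\|x_1-x_2+x_3-x_4\|^2\ge0$. ∎

## Appendix B. Proofs and Supplementary Analyses

### B.1 Proof of Theorem 3

Remove the parts common to both partitions. Let $\Phi s^2$ be the number of disagreeing pairs. If a part contains two parts of the other partition, then $\Phi\ge1$. So assume that each part is of one of three types:

- *inner*, if it is contained in a part of the other partition;
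- *outer*, if it contains exactly one part of the other partition;
- *broken*, if it crosses every part of the other partition that it meets.

The types are exclusive. An inner part meets only the outer part that contains it. If two outer parts meet, Lemma 6 applied to them and their inner parts gives $\Phi>2\beta$. Every outer part meets a part that is not inner. So we may assume that a broken part exists.

**Charging.** Call a nonempty intersection $A\cap B$ of parts from the two partitions a *piece*, with weight $w=|A\cap B|/s$. We charge disagreeing pairs to pieces, in units of $s^2$.

- If $A$ is broken and $B$ is outer, charge the piece all pairs between it and the inner part of $B$. The charge is at least $w$.
- If both are broken, charge the piece half of each pair between it and $A\triangle B$.

A disagreeing pair lies inside exactly one part, so its total charge is at most one pair. In the second case, Lemma 5(a) and $|A|,|B|\ge s$ give
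$$|A\triangle B|/s\ge\max\{(\gamma-1)w,\ 2-2w\}.\tag{4}$$
That charge is therefore at least $w^2/2$. It is also at least $gw$, where $g=\frac{\gamma-1}{\gamma+1}>\frac13$.

Let $G$ be the bipartite graph on the broken parts, with an edge between two parts that meet. The pieces of any vertex of $G$ have total charge at least $g$. For an isolated vertex the total is at least $1$. For a vertex of degree one it is at least
$$\min_{w\ge0}\big(\max\{1-w,0\}+w^2/2\big)=1/2.$$
Non-adjacent vertices share no piece. Thus $\Phi\ge1$ if $G$ has an isolated vertex, or three vertices on one side, or two non-adjacent vertices of degree one. Only two graphs remain.

**A single edge $AB$.** All points of $A\triangle B$ lie in pieces of the first kind, which gives at least $s|A\triangle B|$ disagreeing pairs inside outer parts. The pairs between $A\cap B$ and $A\triangle B$ also disagree, and they lie inside broken parts. By (4),
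$$\Phi\ge(1+w)\max\{w,2-2w\}\ge10/9.$$

**A four-cycle.** Two vertices on the same side give $\Phi\ge2g$. Taking one point from each of the four pieces on the cycle, Lemma 8 gives $\gamma<\sqrt6<2.45$. By (1), $g\ge\beta$ is equivalent to $(2+g)^2+(1+g)^2/\gamma^2\ge\gamma^2$, that is, to
$$(\gamma^2-2\gamma-1)(\gamma^2+4\gamma+1)\le4.$$
The first factor is below $0.11$ and the second lies in $(0,17)$. Hence $\Phi\ge2\beta$. ∎

### B.2 Analysis of Phase 1

For $A\subseteq\mathcal X$, let $V(A)$ be the set of pairs that contradict $A$. These are the different-cluster pairs inside $A$ and the same-cluster pairs with exactly one point in $A$. A candidate survives exactly when no pair of $V(A)$ receives a nonzero answer in Phase 1. True clusters always survive. For any fixed set $W$ of pairs,
$$\Pr[\text{no pair of }W\text{ receives a nonzero answer in Phase 1}]\le e^{-\Lambda|W|/s^2}.\tag{5}$$
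Every pair between $A\cap B$ and $A\triangle B$ contradicts $A$ or $B$. Hence
$$|A\cap B|\,|A\triangle B|\le|V(A)|+|V(B)|.\tag{6}$$

For $t\ge1$, let $\mathcal F_t$ be the family of candidates with $|V(A)|\le ts^2$. Say that $A$ is *dominated* by $C_i$ if $|A\cap C_i|\ge\frac58|A|$.

**Lemma 9.** *A candidate that is dominated by no cluster has $|V(A)|\ge\frac{45}{64}s^2$.*

*Proof.* Write $|A|=as$ and $\sigma=\sum_i(|A\cap C_i|/|A|)^2$. Then $a\ge1$ and $\sigma\le(5/8)^2+(3/8)^2=17/32$. There are $a^2(1-\sigma)s^2/2$ contradicting pairs inside $A$, which suffices if $a\ge2$.

There are at least $(a-a^2\sigma)s^2$ contradicting pairs leaving $A$. The total is thus at least $(a-\frac{19}{64}a^2)s^2$. By concavity, this is at least $\frac{45}{64}s^2$ for $1\le a\le2$. ∎

**Lemma 10 (Few chains).** *The family $\mathcal F_t$ has width $O((tk)^T)$. If $\gamma>\gamma_1$, it has width $O((tk)^2)$, and the dominated members of $\mathcal F_1$ form a family of width $O(k)$.*

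*Proof.* Fix an antichain in $\mathcal F_t$ and a sufficiently large constant $M\ge\max\{4T,20\}$.

First consider a member with $|A|>Mts$, and let $C$ be a cluster maximizing $|A\cap C|$. At least $|A||A\setminus C|/2$ pairs inside $A$ contradict it, so $|A\setminus C|\le2s/M$. Then $|A\cap C||C\setminus A|\le ts^2$ gives $|C\setminus A|\le2s/M$. Two such members with the same $C$ differ in at most $8s/M$ points, so for large $M$ they are nested by Lemma 5(a). The antichain therefore has at most $k$ such members.

Now let $|A|\le Mts$, and let $Y$ be the union of the clusters of size at most $2Mts$. Then $|Y|\le2Mtks$. Each point of $A\setminus Y$ has more than $Mts$ points of its own cluster outside $A$. Hence $|A\setminus Y|\le s/M$. We count tuples in three ways.

(i) By Lemma 4, at least $s^T/4$ tuples in $(A\cap Y)^T$ have their mean within $\frac{\gamma-1}2r(A)$ of $\mu(A)$. A tuple does this for at most one member of the antichain, because balls with a common center are nested. There are at most $|Y|^T$ tuples, which gives the first bound.

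(ii) Let $\gamma>\gamma_1$. The midpoint of two independent uniform points of $A$ has expected squared distance at most $r(A)^2/2$ from $\mu(A)$. It is therefore within $0.85\,r(A)$ with probability more than $0.3$. So at least $s^2/5$ ordered pairs in $Y^2$ have their midpoint this close. By Lemma 7, each pair does so for $O(1)$ members. This gives the second bound.

(iii) Let $\gamma>\gamma_1$ and $t=1$, and let $C$ dominate $A$. Then $C\subseteq Y$. Draw the two points from $A\cap C$. By (3), the expected squared distance from their midpoint to $\mu(A)$ is at most $\frac12(1+\frac9{25})r(A)^2=0.68\,r(A)^2$. The midpoint is therefore within $0.85\,r(A)$ with probability more than $1/20$. This yields $\Omega(s^2)$ pairs, each inside a single cluster of $Y$. There are $O(ks^2)$ such pairs in all, and Lemma 7 gives the third bound. ∎

The next lemma is a form of the bracketing argument from empirical process theory.

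**Lemma 11 (Fingerprints).** *For every chain in $\mathcal F_t$ and every $\xi>0$, one can assign to each member $A$ a set $W(A)\subseteq V(A)$ with $|V(A)\setminus W(A)|\le\xi s^2$, using at most $1+8t^2/\xi$ distinct sets.*

*Proof.* Let $A_-$ and $A_+$ be the smallest and largest members. By (6), $|A_+\setminus A_-|\le2ts$. A pair that contradicts some member, but neither $A_-$ nor $A_+$, has both points in $A_+\setminus A_-$. So at most $2ts^2+2t^2s^2\le4t^2s^2$ pairs contradict any member.

Each pair contradicts an interval of the chain. As $A$ moves up the chain, $V(A)$ thus undergoes at most $8t^2s^2$ insertions and deletions. Cut the chain greedily into segments with at most $\xi s^2$ changes inside each. Let $W(A)$ be the intersection of the sets $V(\cdot)$ over the segment containing $A$. ∎

We call $W(A)$ the *fingerprint* of $A$. Chains and fingerprints depend only on the instance.

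**Lemma 12 (Elimination).** *Fix constants $0<\xi<D$, and suppose $\Lambda D\ge1$. The probability that some candidate with $|V(A)|\ge Ds^2$ survives is $O(k^pe^{-\Lambda(D-\xi)})$ with $p=T$. If $\gamma>\gamma_1$, this holds with $p=2$, and with $p=1$ when only dominated members of $\mathcal F_1$ are considered.*

*Proof.* Fix $i\ge0$, and consider the candidates with $2^iD\le|V(A)|/s^2<2^{i+1}D$. By Lemmas 10 and 11, they have $O(2^{i(p+2)}k^p)$ fingerprints, each of size at least $(2^iD-\xi)s^2$. By (5), the total probability is
$$O\big(k^pe^{-\Lambda(D-\xi)}\big)\sum_{i\ge0}2^{i(p+2)}e^{-(2^i-1)},$$
and the series converges. ∎

**Lemma 13 (Near-copies).** *Let $D=(\gamma-1)/4$ if $\gamma\le\gamma_1$, and let $D=2\beta$ if $\gamma_1<\gamma\le\sqrt5$. Then $D<0.35$. The candidates with $|V(A)|<Ds^2$ form chains $\mathcal L_1,\dots,\mathcal L_k$, where $C_i\in\mathcal L_i$ and $|A\triangle C_i|<Ds$ for all $A\in\mathcal L_i$. Members of different chains are never nested.*

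*Proof.* In both cases,
$$D<0.35,\qquad D\le\tfrac{25}{64}(\gamma-1),\qquad2D\le(\gamma-1)(1-D).$$
The first case is immediate. In the second, (1) gives $\beta(\sqrt5)<0.175$ and $\gamma-1>1+D/2$, and $(1+D/2)(1-D)\ge2D$ for $D\le0.35$.

By Lemma 9, each candidate $A$ with $|V(A)|<Ds^2$ is dominated by some $C_i$. Place it in $\mathcal L_i$. If $A$ crossed $C_i$, then (6) and Lemma 5(a) would give $|V(A)|>(\gamma-1)(5s/8)^2\ge Ds^2$. So $A$ and $C_i$ are nested. Hence $|A\cap C_i|\ge s$, and (6) gives $|A\triangle C_i|<Ds$.

For $A,B\in\mathcal L_i$ we now have $|A\triangle B|<2Ds$ and $|A\cap B|>(1-D)s$. By Lemma 5(a), they are nested. Finally, if $A\in\mathcal L_i$ were contained in $B\in\mathcal L_j$ with $j\ne i$, then $|B\setminus C_j|\ge|A\cap C_i|\ge s$, which is impossible. ∎

### B.3 Proof of Theorem 1

We have $\pi\le1$, by the hypothesis on $\lambda$ when $\gamma>\gamma_1$ and by the choice of $s_0$ in Case 1 otherwise. Phase 1 asks at most $n^2\Lambda/(2qs^2)$ queries in expectation. Phase 2 asks at most $k^2/q$, and $k\le n/s$. The running time is polynomial because $T$ and $L$ are constants. It remains to bound the failure probability, and for this we may assume that $k$ is large.

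For $\gamma\le\sqrt5$, take $D$ from Lemma 13, and let $\mathcal E$ be the event that every survivor has $|V(A)|<Ds^2$. On $\mathcal E$, after renumbering, $K_i$ is the smallest survivor in $\mathcal L_i$, and
$$K_i\subseteq C_i\subseteq H_i\in\mathcal L_i.$$
Whenever $\mathcal L_j$ has members strictly larger than $C_j$, fix an index $i(j)\ne j$ such that the smallest of them meets $C_{i(j)}$. Then all of them meet $C_{i(j)}$.

**Case 1: $\gamma\le\gamma_1$.** Lemma 12 with $\xi=D/2$ gives $\Pr[\mathcal E]=1-O(1/k)$.

We first show that $\mathcal L_j$ has $O(1)$ members strictly larger than $C_j$. They all cross $C_{i(j)}$, so by Lemma 5(b) their radii lie within a factor $4/(\gamma-1)^2$ of one another. If $B\subsetneq B'$ are two of them and $y\in B'\setminus B$, then (3) gives
$$\gamma\,r(B)<\|y-\mu(B)\|\le\frac{|B'|}{|B|}\,r(B')\le(1+D)\,r(B')\le\sqrt\gamma\;r(B').$$
The radii thus grow geometrically, which proves the claim.

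Put $\lambda'=\lambda-\Lambda/s^2$. Choose $s_0$ so that $2\Lambda/s\le\frac\epsilon2\ln k$ for all $s\ge s_0$. Then $\lambda'\ge\lambda/2$ and $2s\lambda'\ge(1+\frac\epsilon2)\ln k$.

Condition on the set of pairs that received a nonzero answer in Phase 1. This set determines the survivors; suppose that $\mathcal E$ holds. Under this conditioning, pairs are still silent independently. A pair with answer probability $q_e\ge q$ is silent with conditional probability at most
$$\frac{1-q_e}{1-\pi q_e}\le\frac{1-q}{1-\pi q}=e^{-\lambda'}.$$

Consider an iteration of step 3 of Algorithm 2 at a point $x\in C_i$. The index $i$ is tested; call the other tests *false*. The iteration fails only if the test of $i$ and some false test both receive only zeros. Otherwise the owner is $i$, the inclusions $C_j\subseteq H_j\in\mathcal L_j$ are preserved, and $x$ is never processed again.

In an iteration that does not fail, each false test strictly shrinks its hull. By the claim, there are therefore $O(k)$ false tests in all. If no iteration fails, the final hulls are disjoint, and so they equal the clusters.

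A processed point lies in no core, so different tests use disjoint sets of pairs. Given the past, an iteration with $\ell$ false tests thus fails with probability at most $\ell e^{-2s\lambda'}$. The total failure probability is $O(ke^{-2s\lambda'})=O(k^{-\epsilon/2})$.

Each test uses at most $1/(1-e^{-\lambda'})\le2/q$ queries in expectation, and there are $O(k)$ tests. By Markov's inequality, the budget $k^2/q$ is exceeded with probability $O(1/k)$.

**Case 2: $\gamma_1<\gamma\le\sqrt5$.** Here $D=\tau=2\beta$. Choose $\xi>0$ so that $\Lambda(\tau-2\xi)\ge(1+\frac\epsilon2)\ln k$.

Lemma 12 with $p=2$ eliminates all candidates with $|V(A)|\ge2\tau s^2$, except with probability $O(k^{-\epsilon})$. Since $2\tau<0.7<45/64$, the remaining candidates are dominated members of $\mathcal F_1$ by Lemma 9. Lemma 12 with $p=1$ then gives $\Pr[\mathcal E]=1-O(k^{-\epsilon/2})$.

Suppose that $\mathcal E$ holds and $H_j\ne C_j$, and put $i=i(j)$. The candidates $K_i\subset C_i$ and $C_j\subset H_j$ satisfy the hypotheses of Lemma 6. The pairs between $K_i$ and $C_i\setminus K_i$ are same-cluster pairs in $V(K_i)$. The pairs between $C_j$ and $H_j\setminus C_j$ are different-cluster pairs in $V(H_j)$. Hence
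$$|V(K_i)\cup V(H_j)|>\tau s^2.$$

Take fingerprints along the chains $\mathcal L_1,\dots,\mathcal L_k$. The set $W(K_i)\cup W(H_j)$ has at least $(\tau-2\xi)s^2$ pairs, and none of them received a nonzero answer. For each $j$ there are $O(1)$ possibilities for this set. By (5), the probability that this happens for some $j$ is $O(ke^{-\Lambda(\tau-2\xi)})=O(k^{-\epsilon/2})$.

**Case 3: $\gamma>\sqrt5$.** Put $\kappa=1-5/\gamma^2$, so that $L=\lceil2/\kappa^2\rceil$, and let $L'=\lceil4L/\kappa\rceil$. Choose $\xi>0$ so that $\Lambda(\tau-L'\xi)\ge(1+\frac\epsilon2)\ln k$. By Lemma 12 with $p=2$ and $D=2\tau\le2$, all survivors lie in $\mathcal F_2$, except with probability $O(k^{-\epsilon})$.

By Lemma 5(c), a candidate that meets a cluster shares at least $\kappa s$ points with it. Call a candidate *mixed* if it meets two or more clusters. If a mixed $A\in\mathcal F_2$ meets $C$, then both $|A\cap C|$ and $|A\triangle C|$ are at least $\kappa s$. By (6), both are at most $2s/\kappa$, so $|A\cup C|\le4s/\kappa$. Call a cluster *small* if it has at most $4s/\kappa$ points. Mixed members of $\mathcal F_2$ therefore meet only small clusters, and at most $4/\kappa^2$ of them.

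Fix a small cluster $C$ and an antichain of members of $\mathcal F_2$ that meet $C$. By Lemma 7 with $h=1$, each point of $C$ lies in at most $\omega$ of them. The antichain thus has at most $4\omega/\kappa^2$ members. So the members of $\mathcal F_2$ that meet $C$ are covered by $O(1)$ chains, and they have $O(1)$ fingerprints.

Join two small clusters if some member of $\mathcal F_2$ meets both. This graph $\Gamma$ has bounded degree, because every neighbor of $C$ meets the largest member of one of the chains above. Hence $\Gamma$ has $O(k)$ connected sets of at most $L$ vertices.

Let $\mathcal B$ be the following event: for some such connected set $I$, there are at most $L'$ surviving members of $\mathcal F_2$, each meeting a cluster of $I$, whose sets $V(\cdot)$ together contain at least $\tau s^2$ pairs. The union of their fingerprints has at least $(\tau-L'\xi)s^2$ pairs, and there are $O(k)$ possibilities for it. By (5), $\Pr[\mathcal B]=O(k^{-\epsilon/2})$.

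Assume now that all survivors lie in $\mathcal F_2$ and that $\mathcal B$ does not occur. Each block is a union of clusters. We show that it contains fewer than $L$ clusters and has only one partition into survivors.

- A cluster $C$ that is not small is a block by itself. If it were partitioned into several survivors, the smallest one would have $|V(A)|\ge s|C|/2>2s^2$, which is impossible.
- Suppose that a block contains at least $L$ small clusters. Choose $L$ of them that are connected in $\Gamma$. Each chosen $C$ meets a mixed survivor $A$, and $V(A)$ contains at least $\kappa^2s^2$ pairs with a point in $C$. A pair is counted for at most two clusters. The union therefore has at least $L\kappa^2s^2/2\ge\tau s^2$ pairs, so $\mathcal B$ occurs, a contradiction.
- Suppose that a block of fewer than $L$ small clusters has a second partition into survivors. This partition has at most $L'$ parts. By Theorem 3, it disagrees with $\mathcal C$ on at least $\tau s^2$ pairs, and each of these contradicts one of its parts. Again $\mathcal B$ occurs, a contradiction.

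Thus Algorithm 3 outputs $\mathcal C$. ∎

### B.4 Proof of Theorem 2

We fix a data set, draw the clustering at random, and bound the average success probability. We may assume $k\ge3$. The constructions use coincident points. The margin and nearest-center conditions are finitely many strict inequalities, so a small perturbation makes all points distinct and preserves these conditions.

**Margins $\gamma\le\gamma_2$.** Put $\gamma'=\max\{\gamma,\gamma_1\}$, $b=\lfloor\beta(\gamma')s\rfloor+1$ and $u=b/s$. For $s\ge10$ we have $\beta(\gamma')<u\le3/5$. By (1), there is $0<\rho<1/\gamma'$ with
$$(2+u)^2+\rho^2(1+u)^2>\gamma'^2.\tag{7}$$

Let $U_-$ and $U_+$ be regular $s$-gons of radius $\rho$, centered at $(-1,0,0)$ and $(1,0,0)$, in planes orthogonal to the first axis. Let $P$ consist of $b$ points at the origin. We check that $\{U_-\cup P,\ U_+\}$ has margin $\gamma'$.

- The set $U_+$ has radius $\rho$. Every other point is at distance at least $1>\gamma'\rho$ from its mean.
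- The set $U_-\cup P$ has mean $(-\frac1{1+u},0,0)$. Its radius is $\frac1{1+u}$, because $u^2+\rho^2(1+u)^2<\frac9{25}+\frac{16}{25}=1$. Inequality (7) says that the points of $U_+$ are more than $\gamma'$ radii from this mean.

Every point is at distance less than $1$ from its own mean and at least $1$ from the other, so the clustering is center-based. By symmetry, the same holds for $\{U_-,\ P\cup U_+\}$. The two clusterings disagree on exactly $2sb$ pairs.

Take $\lfloor k/2\rfloor$ copies far apart, and add one distant cluster of $s$ coincident points if $k$ is odd. In each copy choose one of the two clusterings, independently and uniformly.

For large $s$ we have $2sb\le(1+\frac\epsilon2)N$. So the $2sb$ distinguishing pairs of a copy are all silent with probability $p=e^{-2sb\lambda}\ge k^{-1+\epsilon/2}$. If this happens in $Z$ copies, then $2^Z$ clusterings are equally likely given all the answers. The success probability is therefore at most
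$$\mathbb E\,2^{-Z}=(1-p/2)^{\lfloor k/2\rfloor}=e^{-\Omega(k^{\epsilon/2})}=O(k^{-\epsilon}).$$

**Margins $\gamma>\gamma_2$.** A copy now consists of two groups of $s$ coincident points at distance $1$. It may be *merged* into one cluster or *split* into two, and these choices disagree on $s^2$ pairs.

Let $\ell=\lfloor k/3\rfloor$. Place $2\ell$ copies far apart, together with $k-3\ell$ further distant groups of $s$ coincident points. Merge a uniformly random set of $\ell$ copies and split the others. Every outcome is a $(\gamma,k,s)$-instance.

The $s^2$ distinguishing pairs of a copy are all silent with probability $p=e^{-\lambda s^2}\ge k^{-1+\epsilon}$. Let $Z$ and $Z'$ count the merged and the split copies for which this happens. Each is binomial with parameters $\ell$ and $p$.

Given all the answers, $\binom{Z+Z'}{Z}$ clusterings are equally likely. This number is at least $Z+1$ when $Z'\ge1$. The success probability is therefore at most
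$$\Pr[Z'=0]+\mathbb E\frac1{Z+1}\le e^{-\ell p}+\frac1{\ell p}=O(k^{-\epsilon}).\qquad∎$$
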